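# Deterministic Objective Improvement for Stopping Stochastic Games with Iteration Bounds Independent of the Number of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—** *Objective improvement* solves a stochastic reachability game by a sequence of linear programs over its Bellman inequalities, treating the two players alike. Dell'Erba, Schewe, and Trivedi proved that the method terminates almost surely on a discounted and randomly perturbed game. The only bound on its iterations was the number of policies.

We give deterministic versions that need no perturbation. On a stopping game with $n$ states and $m$ actions, our first algorithm finds the exact value and optimal strategies with $O(K\min\{m\log 2K,\ n\log^2 2nK\})$ linear programs. Here $K$ is a sensitivity parameter, at most $2/(1-\lambda)$ under a discount factor $\lambda$. For fixed $\lambda$ this is $O(n\log^2 n)$ programs for any number of actions, whereas the known bounds for strategy improvement are linear in $m$. For discounted games, a second algorithm needs only $O(n\log\frac{2n}{1-\lambda})$ linear programs, each followed by one approximate fixed-point computation. We also show that the original rule can take exponentially many iterations on games where $K=O(n)$.

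## I. Introduction

A controller that operates among other components must meet its specification under both random disturbances and choices that it cannot influence. On finite abstractions, this task leads to turn-based stochastic games with reachability objectives. A fine discretization of the control inputs gives each state many actions. It is therefore useful to have exact solvers whose number of iterations does not grow with the number of actions.

**Algorithms for Stochastic Games.** Stochastic games go back to Shapley [3], and their algorithmic study to Condon [4], [5]. Write $H=1/(1-\lambda)$ for a discount factor $\lambda$. Building on Ye [6], Hansen, Miltersen, and Zwick [7] bounded strategy improvement by $O(mH\log nH)$ iterations, each of which computes a best response. Akian and Gaubert [8] sharpened this to $O(mH\log 2H)$, the best deterministic bound we know for an improvement method. Clarkson's sampling technique [9] is a general way to make a dependence on the number of constraints logarithmic, at the price of randomization.

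A recent preprint of OpenAI [10] solves these games in polynomial time by an unrelated search; see also [11], [12]. That search uses $O(n^{60}L)$ Bellman evaluations at logarithmic precision $L$. Comin [13] lowers the exponent to $38.5$ and reports further gains in running time due to Hajiaghayi and Mittal.

**Objective Improvement Algorithm.** Dell'Erba, Dumas, and Schewe [2] proposed to keep the inequalities of both players fixed and to update only the objective. Dell'Erba, Schewe, and Trivedi [1] extended this to stochastic games. Their main theorem asserts almost-sure termination without degeneracy, for random hyperparameters and $\lambda$ close to 1. We replace it with worst-case bounds. For discounted games, the comparison is as follows.

| Method | Linear programs or best responses |
|---|---|
| Objective improvement [1] | finitely many, almost surely |
| Strategy improvement [7], [8] | $O(mH\log 2H)$ |
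| Theorem 1 | $O(H\min\{m\log 2H,\ n\log^2 2nH\})$ |
| Theorem 2 | $O(n\log 2nH)$, plus as many approximate fixed-point computations |

Theorem 1 holds for every stopping game, with $K$ in place of $H$. The parameter $K$ can be small even when plays are arbitrarily long. Theorem 3 shows that the rule of [1] admits no such bound.

The bounds come from two changes. First, we minimize the *largest* selected slack instead of a weighted sum, which makes greedy policy updates contract. Second, we use a cutting-plane method to search the convex cone of linear objectives that are minimized at the value of the game.

Our bounds count linear programs, each of which contains all $m$ inequalities. When $K$ is exponential, Theorem 1 gives no polynomial bound. In that regime we claim no improvement on the running time of [10]–[13].

Several ingredients have precedents. Action elimination is due to Ye [6], and reductions from exact to approximate solving for one player appear in [14]. Mangasarian [15] studied objectives that turn a complementarity problem into one linear program. Cutting planes over objectives are used in inverse optimization [16]. Lemma 1 is a vertex argument of the kind used for interval linear systems [17].

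## II. Problem Definition

*Definition 2.1 (Stochastic Reachability Game):* A game has an accepting sink $s_a$, a rejecting sink $s_r$, and a set $N$ of $n\ge1$ further states, each owned by Max or Min. Each $s\in N$ has a finite nonempty action set $A(s)$ and transition probabilities $p(t|s,a)$. Put $m=\sum_{s\in N}|A(s)|$. Max maximizes the probability of reaching $s_a$, and Min minimizes it.

These games are positionally determined [4]. A *policy* $\pi$ selects one action in every state of $N$. It is *co-optimal* if both players' parts are optimal. Let $p_{s,a}\in\mathbb R^N$ be the row of transition probabilities into $N$, and let $P_\pi$ have the rows $p_{s,\pi(s)}$. The game is *stopping* if, under every policy, a sink is reached almost surely from every state.

**Discounting.** Let $\lambda\in(0,1)$ and $\alpha(s,a)\in[0,1-\lambda]$. As in [1], the game $\mathcal G_{\lambda,\alpha}$ multiplies all probabilities of $\mathcal G$ by $\lambda$, adds $\alpha(s,a)$ to the probability of $s_a$, and sends the remainder to $s_r$. It is always stopping.

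**Slacks.** A *valuation* is a vector $V\in\mathbb R^N$, extended by $V(s_a)=1$ and $V(s_r)=0$. Put $\epsilon_s=1$ at Max states and $\epsilon_s=-1$ at Min states. The *slack* of an action is
$$\mathbf S_V(s,a)=\epsilon_s\Big(V(s)-\sum_t p(t|s,a)V(t)\Big).$$
Its linear part is $L_d(s,a)=\epsilon_s(d(s)-p_{s,a}d)$, so that $\mathbf S_{V+d}=\mathbf S_V+L_d$ for $d\in\mathbb R^N$. For a policy $\pi$, the matrix $L_\pi$ maps $d$ to $(L_d(s,\pi(s)))_{s\in N}$. For a mixed policy we average the rows.

A valuation is *feasible* if all its slacks are nonnegative. These are the inequalities of [1]. The *residual* of a feasible $V$ is
$$\operatorname{res}(V)=\max_{s\in N}\ \min_{a\in A(s)}\mathbf S_V(s,a).$$
A policy is *greedy* at $V$ if it selects an action of least slack in every state.

We use the following standard facts [3], [4].

*Fact 1:* In a stopping game, $L_\mu$ is invertible for every mixed policy $\mu$. For any real numbers $r(s,a)$, the system
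$$\min_{a\in A(s)}\big(\mathbf S_V(s,a)-r(s,a)\big)=0\qquad(s\in N)\tag{1}$$
has a unique solution. For $r=0$ the solution is the value $V^*$, and every policy greedy at $V^*$ is co-optimal.

To recall the reason, choose $\pi$ maximizing the sum of the entries of $w=(I-P_\pi)^{-1}\mathbf 1$. Then $p_{s,a}w\le w(s)-1$ for every action, since otherwise a switch would increase that sum. Hence every $P_\mu$, and the Bellman operator behind (1), contracts the norm $\max_s|d(s)|/w(s)$.

In particular, a feasible valuation has residual zero exactly when it is $V^*$. We write $\mathbf S^*=\mathbf S_{V^*}$ and fix, for the analysis only, a policy $\sigma^*$ that is greedy at $V^*$.

*Definition 2.2 (Sensitivity):* For a stopping game, let
$$\kappa=\max_{\pi}\ \max_{s\in N,\ a,a'\in A(s)}\big\|(p_{s,a}-p_{s,a'})(I-P_\pi)^{-1}\big\|_1,\qquad K=1+\kappa .$$

Thus $\kappa$ measures how much one changed decision can alter the expected numbers of future visits to the states. For every policy $\pi$ and every $d$,
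$$|L_d(s,a)-L_d(s,a')|\le\kappa\,\|L_\pi d\|_\infty.\tag{2}$$

*Proposition 1:*

1. In $\mathcal G_{\lambda,\alpha}$, we have $K\le(1+\lambda)/(1-\lambda)$.
2. If the expected time to reach a sink is at most $T$ for all states and policies, then $\kappa\le2T$.
3. Suppose every action enters the sinks with the same total probability $\varepsilon\in(0,1)$. Suppose also that, for every $\pi$, any two rows of $(P_\pi/(1-\varepsilon))^\tau$ have total variation distance at most $1/2$. Then $\kappa\le4\tau$, whatever $\varepsilon$ is.

*Proof:* The norm in Definition 2.2 is at most $\sum_{j\ge0}\|(p_{s,a}-p_{s,a'})P_\pi^j\|_1$. In case 1, the $j$-th term is at most $2\lambda^{j+1}$. In case 2, the row sums of $\sum_jP_\pi^j$ are at most $T$. In case 3, the vector $p_{s,a}-p_{s,a'}$ has sum zero and norm at most 2. Its norm never increases and at least halves every $\tau$ steps. ∎

## III. Solving Stochastic Reachability Games

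The running example of [1] shows why we want to allow $\alpha=0$. There, Max either stops with a fair coin toss or moves to a Min state whose only action returns to him. He must eventually stop.

In $\mathcal G_{\lambda,\alpha}$ with uniformly random $\alpha$, however, looping forever pays $(\xi_1+\lambda\xi_2)/(1+\lambda)$, where $\xi_1,\xi_2$ are independent and uniform on $[0,1]$. As $\lambda\to1$, this beats stopping with probability tending to $1/2$. So an optimal strategy of the perturbed game need not be optimal in a non-stopping original game. Our results hold for every $\alpha$, and Corollary 1 takes $\alpha=0$.

Until that corollary, the game is assumed to be stopping.

**Stability of Slacks.** We first extend (2) to the case where no single policy is known to have small slack changes.

*Lemma 1:* Let $d\in\mathbb R^N$ and $t\ge0$. Suppose every state has an action with $L_d\le t$ and an action with $L_d\ge-t$. Then $|L_d(s,a)-L_d(s,a')|\le\kappa t$ for all $s\in N$ and $a,a'\in A(s)$.

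*Proof:* Mixing the two actions in each state gives a mixed policy $\mu$ such that $y=L_\mu d$ satisfies $\|y\|_\infty\le t$. Fix $y$ and the linear functional $\varphi(x)=L_x(s,a)-L_x(s,a')$.

Consider $\varphi(L_\mu^{-1}y)$ as a function of the mixture at one state. By Cramer's rule it is a ratio of two affine functions. The denominator $\det L_\mu$ never vanishes, so it has constant sign. The ratio is therefore a convex combination of its values at the pure actions.

Applying this to each state in turn, $\varphi(d)$ is a convex combination of numbers $\varphi(L_\pi^{-1}y)$ with $\pi$ pure. By (2), each has absolute value at most $\kappa t$. ∎

*Lemma 2:* Let $V$ be feasible and $\sigma$ greedy at $V$. For all $s\in N$,
$$\mathbf S^*(s,\sigma(s))\le\kappa\operatorname{res}(V),\qquad 0\le\mathbf S_V(s,\sigma^*(s))\le K\operatorname{res}(V).$$

*Proof:* For $d=V-V^*$ we have $L_d(s,\sigma(s))\le\operatorname{res}(V)$ and $L_d(s,\sigma^*(s))\ge0$. Lemma 1 gives
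$$\big(\mathbf S_V(s,\sigma^*(s))-\mathbf S_V(s,\sigma(s))\big)+\mathbf S^*(s,\sigma(s))\le\kappa\operatorname{res}(V).$$
Both summands are nonnegative, and $\mathbf S_V(s,\sigma(s))\le\operatorname{res}(V)$. ∎

**Minimizing the Largest Slack.** For a policy $\sigma$, let $\mathsf{Balance}(\sigma)$ return any optimal $W$ of the linear program
$$\text{minimize } t\quad\text{subject to}\quad W\text{ feasible},\quad \mathbf S_W(s,\sigma(s))\le t\ \ (s\in N).$$
Its objective is the maximum of the objectives of [1] over all nonnegative weights of sum one. A *greedy step* $\mathsf{Greedy}(V)$ takes any $\sigma$ greedy at $V$ and returns $\mathsf{Balance}(\sigma)$.

*Lemma 3:* If $V$ is feasible and $W=\mathsf{Greedy}(V)$, then $\operatorname{res}(W)\le(1-1/K)\operatorname{res}(V)$.

*Proof:* Let $\sigma$ be the chosen policy. Put $\delta=\operatorname{res}(V)$ and $t=\delta/K$, so that $\delta-t=\kappa t$. It suffices to find a feasible $W'$ with $\mathbf S_{W'}(s,\sigma(s))\le\kappa t$ for all $s$.

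Define
$$r(s,\sigma(s))=\min\{\mathbf S_V(s,\sigma(s)),\ \kappa t\},$$
and let $r=0$ on all other actions. Let $W'$ solve (1). It is feasible because $\mathbf S_{W'}\ge r\ge0$. Put $d=W'-V$, and let $a_s$ attain the minimum in (1) at $s$. Then
$$L_d(s,a_s)=r(s,a_s)-\mathbf S_V(s,a_s)\le0,$$
$$L_d(s,\sigma(s))\ge r(s,\sigma(s))-\mathbf S_V(s,\sigma(s))\ge-t .$$
So Lemma 1 applies to $d$.

If $a_s=\sigma(s)$, then $\mathbf S_{W'}(s,\sigma(s))=r(s,\sigma(s))\le\kappa t$. Otherwise $\mathbf S_{W'}(s,a_s)=0$, and Lemma 1 and greediness give
$$\mathbf S_{W'}(s,\sigma(s))\le\mathbf S_V(s,\sigma(s))-\mathbf S_V(s,a_s)+\kappa t\le\kappa t .\qquad∎$$

Greedy steps thus make progress however ties are broken, and no neighboring corner needs to be inspected. They also reach the value exactly.

*Lemma 4:* Consider greedy steps $W_i=\mathsf{Greedy}(V_i)$ with $\operatorname{res}(V_{i+1})\le\operatorname{res}(W_i)$. At most $(m-n)(\lceil K\ln K\rceil+1)$ of them have $\operatorname{res}(W_i)>0$.

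*Proof:* Let $\sigma_i$ be the policy of step $i$, and suppose $\operatorname{res}(W_i)>0$. Since $V^*$ is feasible, the optimum of $\mathsf{Balance}(\sigma_i)$ is at most $\max_s\mathbf S^*(s,\sigma_i(s))$. Hence $\sigma_i$ selects an action $e$ with $\mathbf S^*(e)\ge\operatorname{res}(W_i)>0$. Charge the step to $e$.

Let $\ell=\lceil K\ln K\rceil$. For $j>i+\ell$, Lemma 3 gives $\operatorname{res}(V_j)\le\operatorname{res}(W_i)/K$. By Lemma 2, every action of $\sigma_j$ then has $\mathbf S^*\le(\kappa/K)\operatorname{res}(W_i)<\mathbf S^*(e)$. So $e$ is charged at most $\ell+1$ times. At most $m-n$ actions have positive slack at $V^*$. ∎

**Searching the Space of Objectives.** To remove the dependence on $m$, we eliminate objectives instead of actions. Fix any policy $\pi$. For weights $\beta\in\mathbb R^N$, which may be negative, let
$$f_\beta(V)=\sum_{s\in N}\beta(s)\,\mathbf S_V(s,\pi(s)).$$
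Put $M=L_{\sigma^*}L_\pi^{-1}$. If $\beta=M^{\top}\gamma$, then
$$f_\beta(V)-f_\beta(V^*)=\sum_{s\in N}\gamma(s)\,\mathbf S_V(s,\sigma^*(s)).\tag{3}$$
Therefore every weight vector in the unknown set
$$\mathcal B=\{M^\top\gamma:\gamma\in[1,3]^N\}$$
solves the game with a single linear program. The next lemma shows that $\mathcal B$ is large and that an unsuccessful objective can be separated from it.

*Lemma 5:* Let $Q\ge\max\{2n,K\}$ and $\mathcal C_Q=[-2Q^2,2Q^2]^N$. The set $\mathcal B$ lies in $\mathcal C_Q$ and contains a Euclidean ball of radius $Q^{-2}$. Moreover, let $\beta\in\mathcal C_Q$, and define $h$ in one of two ways.

1. If $f_\beta$ is unbounded below on the feasible set, take a direction $d$ with $L_d\ge0$ and $\langle\beta,L_\pi d\rangle<0$. Put $h=L_\pi d$.
2. If a feasible $U$ minimizes $f_\beta$ and $\operatorname{res}(U)>0$, take any valuation $V$ with
$$|\mathbf S_V(s,\sigma^*(s))|\le\operatorname{res}(U)/Q^5\qquad(s\in N).\tag{4}$$
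Put $h=L_\pi(U-V)$.

In both cases, $\langle\beta^*-\beta,h\rangle>0$ for all $\beta^*\in\mathcal B$.

*Proof:* By (2), both $M$ and $M^{-1}$ have $\ell_\infty$ operator norm at most $K$. Their transposes thus have $\ell_1$ operator norm at most $K$. Every point of $\mathcal B$ has $\ell_1$ norm at most $3nK\le2Q^2$. Moving the weights by Euclidean distance at most $Q^{-2}$ moves $\gamma$ by at most $Kn/Q^2<1$ in each coordinate. This gives the ball, centered at $M^\top(2\cdot\mathbf 1)$.

Write $\beta^*=M^\top\gamma^*$ and $\beta=M^\top\gamma$. In case 1,
$$\langle\beta^*,h\rangle=\langle\gamma^*,L_{\sigma^*}d\rangle\ge0>\langle\beta,h\rangle.$$

In case 2, let $u$ and $v$ be the vectors of slacks of $\sigma^*$ at $U$ and $V$. Then
$$\langle\beta^*-\beta,h\rangle=\langle\gamma^*,u\rangle-\langle\gamma,u\rangle-\langle\gamma^*-\gamma,v\rangle .$$
The vector $u$ is nonnegative and has an entry of size at least $\operatorname{res}(U)$, so $\langle\gamma^*,u\rangle\ge\operatorname{res}(U)$. By (3) and the optimality of $U$, we have $\langle\gamma,u\rangle\le0$. Finally,
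$$\|\gamma^*-\gamma\|_1\le3n+2KnQ^2\le\tfrac32Q+Q^4<Q^5,$$
so (4) gives $|\langle\gamma^*-\gamma,v\rangle|<\operatorname{res}(U)$. ∎

The accuracy in (4) is relative to the residual of the unsuccessful solution. It does not depend on how close the actions are to one another.

We use Vaidya's cutting-plane method in the following form.

*Fact 2 ([18]):* Given $0<\rho<R$, a deterministic procedure proposes points $\beta_1,\beta_2,\ldots\in[-R,R]^n$ and receives a nonzero vector $h_i$ after each. It halts after $O(n\log(2nR/\rho))$ proposals. At that time, the set
$$\{\beta\in[-R,R]^n:\langle\beta-\beta_i,h_i\rangle\ge0\text{ for all }i\}$$
contains no ball of radius $\rho$. Its number of arithmetic operations is polynomial in $n$ and $\log(R/\rho)$.

Internal queries outside the cube are answered by a violated facet and are not proposed. We write $\mathsf{Cuts}(Q)$ for this procedure with $R=2Q^2$ and $\rho=Q^{-2}$.

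**Algorithm 1: Deterministic Objective Improvement.** As soon as any linear program yields a valuation of residual zero, return it together with a greedy policy.

```
π ← any policy;  V ← Balance(π);  Q ← 2n
repeat
    for each proposal β of a fresh run of Cuts(Q) do
        V ← Greedy(V)
        minimize f_β over the feasible valuations
        if the program is unbounded along d then
            h ← L_π d
        else
            U ← an optimal solution
            if res(U) < res(V) then V ← U
            while res(V) > res(U)/Q^6 do V ← Greedy(V)
            h ← L_π (U − V)
        answer the proposal with h
    Q ← Q²
```

The algorithm does not need to know $K$. It sees the game only through the slacks, so the players have identical roles.

**Degeneracy.** The linear programs may be degenerate. This is harmless, because the analysis accepts any optimal solution. A Simplex solver can use the lexicographic rule [19], which terminates deterministically and solves the unperturbed program.

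**Correctness.** The lemmas combine to give our main result.

*Theorem 1 (Correctness and Iteration Bound):* On every stopping game, Algorithm 1 returns the exact value and a co-optimal policy. For every initial policy, tie-breaking rule, and choice of optimal solutions, the number of linear programs is at most
$$\min\Big\{\,2(m-n)\big(\lceil K\ln K\rceil+1\big)+3,\ \ O\big(nK\log^2(2nK)\big)\Big\},$$
with an absolute implied constant. In particular, this holds for $\mathcal G_{\lambda,\alpha}$ for every $\lambda\in(0,1)$ and every $\alpha$, with $K\le(1+\lambda)/(1-\lambda)$.

*Proof:* Any returned answer is correct by Fact 1. Call one pass through the body of the for-loop a *round*.

The residual of $V$ never increases. By Lemma 4, there are at most $(m-n)(\lceil K\ln K\rceil+1)+1$ greedy steps. Each round starts with a greedy step and solves at most one program that is not a greedy step. Counting the initial program gives the first bound.

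For the second bound, the while-loop starts with $\operatorname{res}(V)\le\operatorname{res}(U)$. By Lemma 3 it makes at most $\lceil6K\ln Q\rceil$ steps. Every answer $h$ is nonzero, because $L_\pi$ is invertible and $d\ne0$ or $U\ne V$, respectively. By Fact 2, one value of $Q$ therefore costs $O(n\log Q)$ rounds and $O(nK\log^2Q)$ programs.

Suppose $Q\ge K$. After the while-loop, Lemma 2 gives (4). By Lemma 5, every cut then retains $\mathcal B$, which contains a ball of radius $Q^{-2}$. So $\mathsf{Cuts}(Q)$ cannot reach its end, and the algorithm returns during this run.

The last value of $Q$ is thus at most $\max\{2n,K^2\}$. Since $\log Q$ doubles between runs, the costs sum to $O(nK\log^2(2nK))$. ∎

In a discounted game, condition (4) can also be met without linear programming. Only objectives of the form $f_\beta$ then remain, and their number is logarithmic in $H=1/(1-\lambda)$.

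*Theorem 2 (Linear Objectives Only):* For every $\lambda\in(0,1)$ and every $\alpha$, the value and a co-optimal policy of $\mathcal G_{\lambda,\alpha}$ can be found deterministically by minimizing $O(n\log2nH)$ objectives $f_\beta$ over the feasible valuations. The number of Bellman evaluations needed to choose these objectives is

1. $O(nH\log^22nH)$, using value iteration, or
2. polynomial in $n$ and $\log 2H$, using the fixed-point algorithm of [10].

*Proof:* Run $\mathsf{Cuts}(Q)$ once with $Q=\max\{2n,2H\}$, and answer each proposal as in Lemma 5. As in Theorem 1, some program yields residual zero within $O(n\log Q)$ rounds. It remains to produce $V$ satisfying (4), for which it suffices that
$$\|V-V^*\|_\infty\le\operatorname{res}(U)/(2Q^5).$$

The Bellman operator $\mathsf B$ is a $\lambda$-contraction in the maximum norm, and $\|\mathsf BU-U\|_\infty=\operatorname{res}(U)$. Hence $\|U-V^*\|_\infty\le\Delta:=H\operatorname{res}(U)$. For the first claim, take $V=\mathsf B^jU$ with $j=\lceil H\ln(2HQ^5)\rceil$.

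For the second, we use this consequence of [10], stated in [12, Lemma 4]. Given evaluation access to a map $F:[-1,1]^n\to[-1,1]^n$ that is nonexpansive in the maximum norm, one can deterministically find $x$ with $\|F(x)-x\|_\infty\le2^{-q}$ in time polynomial in $n$ and $q$.

The map $F(x)=(\mathsf B(U+\Delta x)-U)/\Delta$ is nonexpansive. It preserves the cube because $\lambda\Delta+\operatorname{res}(U)=\Delta$. The valuation $V=U+\Delta x$ satisfies $\|V-V^*\|_\infty\le H\Delta2^{-q}$, so $q=\lceil\log_2(2H^2Q^5)\rceil$ suffices. ∎

*Corollary 1:* Let $\mathcal G$ be any reachability game, stopping or not, whose probabilities are multiples of $1/D$ for a positive integer $D$. A co-optimal policy can be found deterministically with $O(n^2\log2D)$ linear programs over one fixed polyhedron. Using [10], the number of additional Bellman evaluations is polynomial in $n$ and $\log2D$.

*Proof:* Apply Theorem 2 with $\alpha=0$ and $1-\lambda=(2D)^{-4n}$. We check that this discount suffices, following the standard argument of [4].

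Fix a policy, and restrict $I-P_\pi$ to the states from which $s_a$ is reachable. Multiplying by $D$ gives an invertible integer matrix whose rows have $\ell_1$ norm at most $2D$. All payoffs of policies therefore have denominators at most $(2D)^n$, and distinct payoffs differ by at least $(2D)^{-2n}$.

From each of these states, $s_a$ is reached within $n$ steps with probability at least $D^{-n}$. The expected time spent among them is thus at most $nD^n$. Discounting lowers every payoff by an amount between $0$ and $(1-\lambda)nD^n<(2D)^{-2n}$.

Consequently, an optimal positional strategy of either player in $\mathcal G_{\lambda,0}$ guarantees in $\mathcal G$ a payoff at distance less than $(2D)^{-2n}$ from the value. By positional determinacy, both numbers are payoffs of policies, so they are equal. ∎

## IV. Worst-Case Evaluation

We compare the algorithms on an explicit family of games. The algorithm of [1] minimizes $\sum_s\beta(s,\sigma(s))\,\mathbf S_V(s,\sigma(s))$. When no switch lowers this sum at the current corner, it adopts a policy that is locally optimal at an adjacent corner and has a smaller objective there. The family below creates an exponentially long path of such corners. It is in the spirit of the lower bounds for complementary pivoting in [20].

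*Theorem 3 (Exponential Separation):* For every $B\ge1$ and integer $k\ge1$, there is a stopping game $\mathcal G$ with $n=2k+2$ and at most two actions per state that has the following property. For all $\lambda<1$ sufficiently close to 1, almost all $\alpha$, and all weights $\beta(s,a)\in[1,B]$, the algorithm of [1] admits a run on $\mathcal G_{\lambda,\alpha}$ with at least $2^{k-1}$ linear programs. For fixed $B$, every run of Algorithm 1 on the same game uses $O(k^2\log2k)$.

*Proof:* **The game.** Put $\theta=1-\frac1{2k}$, $Z=\frac1{4k}$, and $\eta=\frac1{24B}$. There are Max states $s_j^+$ and Min states $s_j^-$ for $0\le j\le k$. Any probability not specified below is split equally between the sinks.

- The only action of $s_0^+$ returns to $s_0^+$ with probability $1-\eta$.
- The only action of $s_0^-$ leads to the sinks.
- For $j\ge1$, the states $s_j^+$ and $s_j^-$ have the same two actions. The first moves to $s_{j-1}^+$ with probability $\theta$. The second moves to $s_{j-1}^-$ with probability $\theta$, and it also shifts probability $\theta^jZ2^{-j}$ from $s_r$ to $s_a$.

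Every action reaches both sinks with positive probability, so the qualitative preprocessing of [1] removes nothing. The expected duration is at most $k+24B$, also after discounting. Proposition 1 and Theorem 1 give the bound for Algorithm 1.

**A path with many ties.** Let $z^*$ be the value of $s_0^+$ in $\mathcal G_{\lambda,\alpha}$. For $z\ge z^*$, let $V_z$ assign $z$ to $s_0^+$ and satisfy the Bellman equations at all other states. It is feasible, and the slack at $s_0^+$ is $\eta'(z-z^*)$, where $\eta'=1-\lambda(1-\eta)$. Take $\lambda$ close enough to 1 that $\eta'\le2\eta$ and $(\lambda\theta)^k\ge1/3$. Call $z>z^*$ a *breakpoint* if both actions of some state are tight at $V_z$.

Define $F_0(\zeta)=\zeta$ and $F_j=|F_{j-1}-Z2^{-j}|$ on $[0,Z]$. By induction, $F_j$ alternates between $0$ and $Z2^{-j}$ at the multiples of $Z2^{-j}$ and is affine between them.

In $\mathcal G$ itself we have $z^*=1/2$, and induction gives $V_z(s_j^+)-V_z(s_j^-)=\theta^jF_j(z-z^*)$. The expected values of the two actions at level $k$ therefore differ by
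$$\theta^k\big(F_{k-1}(z-z^*)-Z2^{-k}\big).$$
This alternates strictly in sign at the points $z^*+iZ2^{1-k}$ for $0\le i\le2^{k-1}$. For $\lambda$ near 1, the signs at the corresponding points of $\mathcal G_{\lambda,\alpha}$ are the same, uniformly in $\alpha$. Hence there are at least $2^{k-1}$ breakpoints.

**The path consists of edges.** For a policy $\sigma$, let $V_z^\sigma$ assign $z$ to $s_0^+$ and make $\sigma$ tight elsewhere. The slack at $V_z^\sigma$ of an unselected action at level $j$ is an affine function of $z$, with slope $0$ or $\pm(\lambda\theta)^j$. Its constant term contains that action's $\alpha$, on which $V_z^\sigma$ does not depend. For almost all $\alpha$, none of these functions vanishes identically.

There are then finitely many breakpoints $z_1>\dots>z_J$. Put $z_{J+1}=z^*$. On each interval $(z_{i+1},z_i)$, a single policy $\sigma_i$ is tight outside $s_0^+$. Its $n-1$ independent equations define an edge of the feasible polyhedron, with corners $V_{z_i}$ and $V_{z_{i+1}}$.

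**Each program advances by one edge.** Let $i<J$. Some action not selected by $\sigma_i$ has a slack $g(z)$ at $V_z^{\sigma_i}$ that vanishes at $z_{i+1}$ and has slope at least $1/3$.

Take any feasible $V$. Put $z=V(s_0^+)$ and $e=\sum_{s\ne s_0^+}\mathbf S_V(s,\sigma_i(s))$. A play visits each non-sink state other than $s_0^+$ at most once, so $\|V-V_z^{\sigma_i}\|_\infty\le e$. Feasibility gives $g(z)+2e\ge0$, and hence $z\ge z_{i+1}-6e$.

Let $\beta_0$ be the weight at $s_0^+$. The objective of $\sigma_i$ at $V$ is at least
$$\beta_0\eta'(z_{i+1}-z^*)+(1-6B\eta')e\ \ge\ \beta_0\eta'(z_{i+1}-z^*)+e/2 .$$
Its unique minimizer is therefore $V_{z_{i+1}}$, where the objective is positive.

No switch helps at this corner, because the only positive selected slack is at $s_0^+$, which has one action. The policy $\sigma_{i+1}$ is locally optimal at the adjacent corner $V_{z_{i+2}}$ and has a smaller objective there. Thus $\sigma_1,\dots,\sigma_J$ is an admissible run, and $J\ge2^{k-1}$. ∎

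## V. Conclusion

Objective improvement solves stopping games deterministically, without perturbation, and with a number of linear programs that is nearly linear in $nK$ and independent of the number of actions. Minimizing the largest slack makes every greedy update contract, and each unsuccessful linear objective yields a cut in the space of objectives. The original rule can be exponentially slower, even when plays have linear expected length.

In Algorithm 1, the number of cuts depends only logarithmically on $K$. The linear factor comes from the greedy steps that certify them. It remains open whether an equally simple symmetric step can certify a cut with a number of programs polynomial in $n$ and $\log K$.
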